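# Optimal Coreset Exponents for (k, 2)-Center Clustering of Planar Segments under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchin and Rohde showed that, for constant k and d, every finite set of line segments in $\mathbb R^d$ has an ε-coreset of cardinality $O(\varepsilon^{-2d})$ for the (k, 2)-center objective under the Fréchet distance. We determine how far this exponent can be lowered in the plane. For $k=1,2,3,4,5$ the optimal exponents are $\frac12,2,\frac52,3,\frac72$, and for $k\ge6$ their exponent 4 is optimal. Our bounds match up to constant factors, except for a logarithmic factor at $k=4$ and a factor $\varepsilon^{-o(1)}$ at $k=5$. In every fixed dimension we obtain tight bounds for $k\le2$ and $k\ge2d+2$. The case $k=5$ rests on a new configuration of points and lines, which strengthens Pohoata's lower bound for the minimal distance problem. It also shows that the optimal coreset exponent for the ordinary 2-center objective on planar points is $\frac32$.

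## 1 Introduction

A coreset replaces the input of a clustering problem by a small set on which every choice of centers has nearly the same cost. For the k-center objective, the standard construction covers an approximate solution with fine grids and keeps one input object per cell. Buchin and Rohde [5, Theorem 4.1] carried this over to line segments under the Fréchet distance. Using one grid for each end of a segment, they obtain ε-coresets of cardinality $O(\varepsilon^{-2d})$ for the (k, 2)-center objective.

A grid is wasteful if k centers cannot single out each of its cells. We ask how much can be saved. Let $\mathrm{size}_{k,d}(\varepsilon)$ be the least number such that every finite set of segments in $\mathbb R^d$ contains an ε-coreset of at most that cardinality. As in [5], k and d are constants.

▶ **Theorem 1.1.** *In the plane, the following bounds on $\mathrm{size}_{k,2}(\varepsilon)$ hold as $\varepsilon\to0$, for every fixed $\eta>0$.*

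| k | lower bound | upper bound |
|---|---|---|
| 1 | $\Omega(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ |
| 2 | $\Omega(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| 3 | $\Omega(\varepsilon^{-5/2})$ | $O(\varepsilon^{-5/2})$ |
| 4 | $\Omega(\varepsilon^{-3})$ | $O(\varepsilon^{-3}\log\frac1\varepsilon)$ |
| 5 | $\Omega(\varepsilon^{-7/2+\eta})$ | $O(\varepsilon^{-7/2})$ |
| ≥ 6 | $\Omega(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$, from [5] |

*For every fixed d, $\mathrm{size}_{k,d}(\varepsilon)$ is $\Theta(\varepsilon^{-(d-1)/2})$ for $k=1$, $\Theta(\varepsilon^{-d})$ for $k=2$, and $\Theta(\varepsilon^{-2d})$ for $k\ge2d+2$.*

The coresets can be computed in time linear in the number of segments and polynomial in $1/\varepsilon$. If a coreset may consist of arbitrary polygonal curves, the lower bounds still hold for its total number of vertices, up to a factor $O(\log\frac1\varepsilon)$. We do not determine the exponents for $d\ge3$ and $3\le k\le2d+1$.

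The hardest case is $k=5$. Three centers suffice to pin down one end of a segment, which leaves two disks for the other end. One might expect that two disks can single out only $O(1/\varepsilon)$ points, as they do on a line. In Section 3 we construct sets in which they single out each of $\varepsilon^{-3/2+o(1)}$ points. Section 4 contains the upper bounds and Section 5 the lower bounds for segments.

**Related Work** The (k, l)-center objective is due to Driemel et al. [8]. The proofs for [5] appear in Rohde's thesis [14], and the grid technique for points goes back to Agarwal and Procopiuc [2]. For $k=1$ our bound is the classical one for farthest neighbors, obtained from a net of directions as in Agarwal et al. [1], and we include it for completeness. Grids are also known to be hard point sets when k is large compared to d, see de Berg et al. [7]. Our lower bound for $k\ge2d+2$ uses the same idea. Sets in which each element is singled out by some center-set are called comatchings by Kluk et al. [11], who study planar graph metrics. We know of no earlier improvement on [5] for $2\le k\le5$, and of no lower bound superlinear in $1/\varepsilon$ for the 2-center objective on planar points.

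The minimal distance problem asks for many points in the unit square, each with a line through it, such that every line has distance at least h from all other points. Cohen et al. [6] proved the upper bound $h^{-3/2-o(1)}$. After a self-affine construction by Logunov and Zakharov [12] and an arithmetic one by Hunter et al. [10], Pohoata [13] attained $h^{-3/2+o(1)}$ using number fields. Disks require more than lines do: the separation must also grow quadratically along each line. Shrinking a known configuration by the factor h achieves this, but it squares the separation. We achieve it with no loss in the exponent.

## 2 Preliminaries

▶ **Definition 2.1.** A segment τ in $\mathbb R^d$ is given by its two ends $(\tau(0),\tau(1))$. For segments, the Fréchet distance equals
$$d_F(\tau,\sigma)=\max\{\|\tau(0)-\sigma(0)\|,\ \|\tau(1)-\sigma(1)\|\}.$$

Translating the second ends of all segments by one vector preserves these distances, so it does not matter whether the two ends may coincide.

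▶ **Definition 2.2.** A *center-set* is a nonempty set C of at most k segments. Put $d_F(\tau,C)=\min_{c\in C}d_F(\tau,c)$ and $\mathrm{cost}(T,C)=\max_{\tau\in T}d_F(\tau,C)$. A set S is an *ε-coreset* for T if every center-set C satisfies
$$|\mathrm{cost}(T,C)-\mathrm{cost}(S,C)|\le\varepsilon\cdot\mathrm{cost}(T,C).$$
Unless stated otherwise, we require $S\subseteq T$. Coresets for points are defined in the same way, with points as centers.

Demanding exactly k centers gives the same notion, since we can add centers far away.

▶ **Definition 2.3.** Let $p\in P\subset\mathbb R^d$. We say that *j balls single out p from P with margin g* if there are unit vectors $u_1,\dots,u_j$ such that every $p'\in P\setminus\{p\}$ has distance at most $1-g$ from one of the points $p-u_i$.

For $z=p'-p$ we have $\|p'-(p-u)\|^2=1+2\langle u,z\rangle+\|z\|^2$. Hence the margin is $\Omega(h)$ if for every $p'\neq p$ there is an i with
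$$2\langle u_i,z\rangle+\|z\|^2\le-\Omega(h).\tag{1}$$

## 3 How Many Points Can Two Disks Single Out?

Near their touching point, two tangent disks leave only two cusps uncovered, and these widen quadratically along the common tangent. We therefore look for points $(x,y)$ with slopes θ such that no point enters the cusps of another.

We write a vector of L digits forwards into x and backwards into θ. One digit of the product of a slope and an abscissa is then an inner product, and a congruence condition on y turns it into a squared distance. To obtain quadratic growth, we repeat this on many levels. The digits of one level are L positions apart, while consecutive levels are shifted by $L+1$ positions. Thus the levels interleave and almost no position is wasted.

Excluding coincidences by a positive definite form is an idea found in Behrend [3] and Pohoata [13]. Arguing at the first differing level follows Ruzsa [15] and Logunov and Zakharov [12]. Reading an inner product off an integer product is the standard Kronecker substitution, cf. [4]. What preserves the exponent here is the interleaving.

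▶ **Theorem 3.1.** *For every $\eta\in(0,1)$ there is a $\kappa\in(0,1)$ with the following property. For every $h\in(0,1)$ there are $\Omega(h^{-3/2+\eta})$ triples in $[0,1]^3$ such that any two distinct triples $(x,y,\theta)$ and $(x',y',\theta')$ satisfy*
$$|y'-y-\theta(x'-x)|\ \ge\ \kappa\cdot\max\{h,\ (x'-x)^2\}.$$

**Proof.** Fix an integer $L\ge2$ with $\frac{3L}{2L+2}>\frac32-\eta$. Then fix an integer K so large that $R=40LK$ satisfies
$$\frac{R^{3L}}{20\,(40L)^L}\ge R^{(2L+2)(3/2-\eta)}.\tag{2}$$
Choose $N\ge1$ with $R^{-(2L+2)N}<h\le R^{-(2L+2)(N-1)}$, and put
$$\xi_t=R^{\,2+L(L-1)+(2L+2)t},\qquad \kappa=\frac1{5\xi_0}.$$

*Abscissae and slopes.* A *word* is a sequence $a=(a_0,\dots,a_{N-1})$ of vectors $a_t=(a_{t,0},\dots,a_{t,L-1})\in\{0,\dots,K-1\}^L$. Digits with indices outside these ranges are zero. For $0\le t<N$ define
$$x_t(a)=\sum_{s\ge t}\sum_{i=0}^{L-1}a_{s,i}\,R^{-1-(L+1)s-Li},\qquad
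\theta_t(a)=\sum_{s\ge t}\sum_{i=0}^{L-1}a_{s,i}\,R^{-1-(L+1)s-L(L-1-i)}.$$
Write $x(a)=x_0(a)$ and $\theta(a)=\theta_0(a)$. Summing the geometric series and using $4K\le R$, we get
$$x_t(a),\ \theta_t(a)\in[0,R^{-(L+1)t}].\tag{3}$$

Define vectors $U_t(a),V_t(a)\in\mathbb R^L$ by
$$U_t(a)_n=\sum_{s\ge0}a_{t+s,\,n+s}R^{-s},\qquad V_t(a)_n=\sum_{s\ge0}a_{t+s,\,n-s}R^{-s}\qquad(0\le n<L).$$
In each coordinate, the terms with $s\ge1$ contribute at most $2K/R=1/(20L)$. Thus
$$\|U_t(a)-a_t\|\le\tfrac1{20},\qquad\|V_t(a)-a_t\|\le\tfrac1{20}.\tag{4}$$

*Products.* We claim that for all words a, b and all t,
$$\operatorname{dist}\big(\xi_t\,\theta_t(a)\,x_t(b)-\langle U_t(a),V_t(b)\rangle,\ R^2\mathbb Z\big)\le\tfrac1{400}.\tag{5}$$
Multiplying out gives
$$\xi_t\,\theta_t(a)\,x_t(b)=\sum_{s,s'\ge0}\ \sum_{i,j=0}^{L-1}a_{t+s,i}\;b_{t+s',j}\;R^{-(s+s')-Le},\qquad\text{where } e=s+s'+j-i.$$
We sort the terms by the sign of e.

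- If $e\le-1$, then $s+s'=e+i-j\le L-2$. The exponent of R is at least 2, so the term lies in $R^2\mathbb Z$.
- If $e=0$, then $n=i-s=j+s'$ lies in $\{0,\dots,L-1\}$. These terms sum to exactly $\langle U_t(a),V_t(b)\rangle$.
- The terms with $e\ge1$ sum to at most $L^2K^2R^{-L}\sum_{s,s'}R^{-s-s'}\le4L^2K^2R^{-2}=\frac1{400}$.

This proves (5).

*Ordinates.* Put
$$Y_t(a)=\big(\theta(a)-\theta_t(a)\big)\,x(a)+\frac{\|V_t(a)\|^2}{2\xi_t}.$$
We call $y\in[0,1]$ *admissible* for a if
$$\operatorname{dist}\big(\xi_t(y-Y_t(a)),\ R^2\mathbb Z\big)\le\tfrac1{20}\qquad\text{for all }0\le t<N.\tag{6}$$
For a single t, this condition describes intervals of length $1/(10\xi_t)$ that repeat with period $R^2/\xi_t$. We call them the intervals of level t. Since $\xi_0\ge R^4$, some interval of level 0 lies in $[0,1]$. An interval of level t is as long as $R^{2L}/10$ periods of level $t+1$. It therefore contains at least $R^{2L}/10-2\ge R^{2L}/20$ whole intervals of level $t+1$.

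Taking midpoints on the last level, we obtain at least $(R^{2L}/20)^{N-1}$ admissible values with pairwise distances at least $R^2/\xi_{N-1}$. Our configuration consists of the triples $(x(a),y,\theta(a))$, for all words a and all these values y. By (2), the number of pairs $(a,y)$ is at least
$$K^{LN}\Big(\frac{R^{2L}}{20}\Big)^{N-1}=\Omega\bigg(\Big(\frac{R^{3L}}{20(40L)^L}\Big)^{N}\bigg)=\Omega(h^{-3/2+\eta}).$$
The next step shows in particular that distinct pairs give distinct points.

*Separation.* Take distinct pairs $(a,y)$ and $(b,y')$, and let
$$B=y'-y-\theta(a)\big(x(b)-x(a)\big).$$
If $a=b$, the abscissae agree and $|B|\ge R^2/\xi_{N-1}\ge\kappa h$.

Otherwise, let t be the first index with $a_t\ne b_t$. Then $\theta(a)-\theta_t(a)=\theta(b)-\theta_t(b)$ and $x(b)-x(a)=x_t(b)-x_t(a)$. With $U=U_t(a)$, $V=V_t(a)$ and $V'=V_t(b)$, it follows that
$$\xi_tB=\xi_t\big(y'-Y_t(b)\big)-\xi_t\big(y-Y_t(a)\big)+\frac{\|V'\|^2-\|V\|^2}{2}-\xi_t\theta_t(a)\big(x_t(b)-x_t(a)\big).$$
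We apply (5) and (6) twice each. Modulo $R^2$, and up to an error of $\frac2{20}+\frac2{400}=0.105$, the number $\xi_tB$ equals
$$\Gamma=\frac{\|V'\|^2-\|V\|^2}{2}-\langle U,V'-V\rangle=\frac{\|V'-V\|^2}{2}+\langle V-U,\,V'-V\rangle.$$
As $a_t$ and $b_t$ are distinct integer vectors, (4) gives $0.9\le\|V'-V\|\le\sqrt L\,K$ and $\|V-U\|\le0.1$. Hence
$$0.315=0.9\,(0.45-0.1)\le\Gamma\le LK^2\le R^2/2.$$
So $\xi_tB$ has distance at least $\frac15$ from $R^2\mathbb Z$, and in particular from 0. We conclude that
$$|B|\ge\frac1{5\xi_t}=\kappa R^{-(2L+2)t}.$$
This is at least $\kappa h$ because $t\le N-1$, and at least $\kappa(x(b)-x(a))^2$ by (3). ◀

Shrinking the configuration by a constant factor lets us replace each line by two unit disks.

▶ **Corollary 3.2.** *For fixed $\eta\in(0,1)$ and every $h\in(0,1)$, there is a set $P\subset\mathbb R^2$ of diameter at most $\frac12$ and cardinality $\Omega(h^{-3/2+\eta})$ such that two balls single out each point from P with margin $\Omega(h)$.*

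**Proof.** Let $\lambda=\kappa/7$, and let P consist of the points $\lambda(x,y)$ from Theorem 3.1. For the triple $(x,y,\theta)$ we use the vectors $\pm u$, where $u=(-\theta,1)/\sqrt{1+\theta^2}$.

For another triple, put $z=\lambda(x'-x,y'-y)$ and $B=y'-y-\theta(x'-x)$. Then $|B|\le2$ and $|\langle u,z\rangle|\ge\lambda|B|/\sqrt2$. Moreover,
$$\|z\|^2\le\lambda^2\big(3(x'-x)^2+2B^2\big)\le\lambda^2(3/\kappa+4)|B|\le\lambda|B|.$$
For one of the two signs, the left side of (1) is therefore at most $-(\sqrt2-1)\lambda\kappa h$. ◀

## 4 Coresets for the (k, 2)-center Objective

Let T be a set of $n>k$ segments. Gonzalez' algorithm [9] finds, in time $O(kn)$, a center-set whose cost is at most twice the optimum. We scale this cost to 2. Then every center-set has cost at least 1, and T splits into $O(1)$ groups of diameter at most 1. It suffices to find for each group G a subset S with the following property.

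> (∗) For every $\tau\in G$ and every center-set C with $r:=d_F(\tau,C)\ge1$, some $\sigma\in S$ has $d_F(\sigma,C)\ge(1-O(\varepsilon))\,r$.

Indeed, applying (∗) to a segment farthest from C shows that the union of these subsets is an $O(\varepsilon)$-coreset. We then divide ε by a constant.

Given τ and C, we *assign* each center c to an end $s\in\{0,1\}$ with $\|\tau(s)-c(s)\|\ge r$. The *direction* of c is the unit vector pointing from $c(s)$ to $\tau(s)$. A segment σ *serves* c if $\|\sigma(s)-c(s)\|\ge(1-O(\varepsilon))r$. We need one segment that serves all centers. The next lemma lists the ways in which an end of τ may be moved.

▶ **Lemma 4.1.** *Let $p-q=Du$, where $\|u\|=1$ and $D\ge r\ge1$.*

*(a) If v is a unit vector with $\|u-v\|\le\sqrt\varepsilon$ and $\langle v,p'-p\rangle\ge-\varepsilon$, then $\|p'-q\|\ge(1-2\varepsilon)r$.*

*Now let $p'=p+tw$, where $0\le t\le r$, $\|w\|=1$ and $\langle u,w\rangle\ge-\psi$ for some $\psi\ge0$. Then*

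*(b) $\|p'-q\|\ge(1-\psi^2)r$,*

*(c) $\|p'-q\|\ge r-\psi t$,*

*(d) $\|p'-q\|\ge r$ if $t\ge2\psi r$.*

**Proof.** For (a), we have $\|p'-q\|\ge\langle v,p'-q\rangle\ge(1-\frac\varepsilon2)D-\varepsilon$. For (c), we project onto u instead. For the other two claims we use
$$\|p'-q\|^2\ge D^2-2\psi tD+t^2.$$
The right side is at least $(1-\psi^2)D^2$, which gives (b). In (d) we have $\psi\le\frac12$ and so $\psi t\le r$. The right side is then increasing for $D\ge r$, and at $D=r$ it is at least $r^2$. ◀

For $0<\varphi\le1$, let $W_\varphi$ be a set of $O(\varphi^{-(d-1)})$ unit vectors such that every unit vector is within distance φ of one of them. Write $W=W_{\sqrt\varepsilon}$. We combine four operations on a set of segments, each acting at one end s.

- **Cells.** Partition the set by the cell containing $\sigma(s)$, in a grid with cells of diameter ε. There are $O(\varepsilon^{-d})$ parts. Every segment in the part of τ serves all centers assigned to s.
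- **Slabs.** For each $v\in W$, partition the set by $\lfloor\langle v,\sigma(s)\rangle/\varepsilon\rfloor$. This gives $O(\varepsilon^{-(d+1)/2})$ parts in total. For any one center assigned to s, some part contains τ and consists of segments serving that center, by (a).
- **Extremes.** For each $v\in W$, keep a segment maximizing $\langle v,\sigma(s)\rangle$. This keeps $O(\varepsilon^{-(d-1)/2})$ segments. If the set contains τ, then any one center assigned to s is served by a kept segment, by (a).
- **Strip ends** (for $d=2$). For each $w\in W$, cut the plane into strips of width ε parallel to w. Among the segments with $\sigma(s)$ in a given strip, keep one maximizing $\langle w,\sigma(s)\rangle$. This keeps $O(\varepsilon^{-3/2})$ segments.

If the set contains τ, the last operation serves any two centers assigned to s simultaneously. To see this, let u and u′ be their directions. Some unit vector has nonnegative inner product with both, so some $w\in W$ has $\langle u,w\rangle,\langle u',w\rangle\ge-\sqrt\varepsilon$. The segment σ kept in the strip of τ has $\sigma(s)$ within distance ε of $\tau(s)+tw$ for some $t\in[0,1]$. Now (b) applies.

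▶ **Theorem 4.2.** *Given n segments in $\mathbb R^d$, one can compute in time $n\cdot\varepsilon^{-O(1)}$ an ε-coreset for the (k, 2)-center objective of cardinality $O(\varepsilon^{-(d-1)/2})$ if $k=1$, $O(\varepsilon^{-d})$ if $k=2$, $O(\varepsilon^{-(3d-1)/2})$ if $k=3$, and $O(\varepsilon^{-7/2})$ if $k=5$ and $d=2$.*

**Proof.** In each case we take the union over all choices of ends.

For $k=1$ we keep the extremes. For $k=2$ we form slabs, which serve the first center, and keep the extremes of each slab, which serve the second.

For $k=3$, some end is assigned at most one center. We form cells at the other end and keep the extremes of each part at this end. For $k=5$, some end is assigned at most two centers, and we proceed likewise with strip ends in place of extremes.

Multiplying the counts gives the stated cardinalities. ◀

For $k=4$ it remains to treat two centers at each end. Two disks leave a wedge free. A wide wedge needs only a coarse set of directions. A narrow wedge needs a fine one, but then the disks overlap in a short lens, and we may jump across it. These two effects cancel.

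▶ **Theorem 4.3.** *Given n segments in the plane, one can compute in time $n\cdot\varepsilon^{-O(1)}$ an ε-coreset for the (4, 2)-center objective of cardinality $O(\varepsilon^{-3}\log\frac1\varepsilon)$.*

**Proof.** We include the set constructed for $k=3$. It satisfies (∗) whenever some end is assigned at most one center. Further, we carry out the following steps for all
$$\rho\in\{1,2,4,\dots\}\cap[1,1/\varepsilon],\qquad\varphi\in\{\sqrt\varepsilon,2\sqrt\varepsilon,4\sqrt\varepsilon,\dots\}\cap(0,1],\qquad w_0,w_1\in W_\varphi,$$
and once more with the two ends exchanged.

1. For $s=0,1$, cut the plane into strips of width $\varepsilon\rho$ parallel to $w_s$. Partition G into $O((\varepsilon\rho)^{-2})$ *classes* according to the strips containing $\sigma(0)$ and $\sigma(1)$.
2. Partition each class into *boxes* by $\lfloor\langle w_0,\sigma(0)\rangle/b\rfloor$, where $b=\varepsilon\rho/\varphi$. In each nonempty box, choose a *leader* that maximizes $\langle w_1,\sigma(1)\rangle$.
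3. In each class, keep the $J=\lceil24\varphi^2/\varepsilon\rceil+3$ leaders for which this value is largest, or all leaders if there are fewer.

For fixed ρ and φ we keep $O(\varphi^{-2}\cdot(\varepsilon\rho)^{-2}\cdot\varphi^2/\varepsilon)=O(\varepsilon^{-3}\rho^{-2})$ segments. Summing over ρ and φ gives the stated cardinality.

We verify (∗) when each end is assigned two centers. If $r>1/\varepsilon$, any segment of G will do. Otherwise choose ρ with $\rho\le r<2\rho$. For each end s, take a unit vector $w_s^*$ that has the same inner product $\alpha_s\ge0$ with both directions at that end. By symmetry, assume $\alpha_0\le\alpha_1$. Choose the largest available $\varphi\le\max\{\alpha_0,\sqrt\varepsilon\}$, and choose $w_s\in W_\varphi$ within distance φ of $w_s^*$.

Then $\alpha_0<2\varphi$, and $\varphi\le\alpha_1$ unless $\varphi=\sqrt\varepsilon$. The directions u therefore satisfy
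$$|\langle u,w_0\rangle|\le3\varphi\quad\text{at end }0,\qquad\langle u,w_1\rangle\ge-\sqrt\varepsilon\quad\text{at end }1.$$

For σ in the class of τ, put $t_s=\langle w_s,\sigma(s)-\tau(s)\rangle$. Then $|t_s|\le1\le r$, and $\sigma(s)$ is within distance $\varepsilon r$ of $\tau(s)+t_sw_s$. Lemma 4.1 now shows the following.

- If $t_1\ge0$, then σ serves both centers at end 1, by (b).
- If $|t_0|\le b$, then σ serves both centers at end 0, by (c) with $\psi=3\varphi$.
- If $|t_0|\ge12\varphi\rho$, then σ also serves both centers at end 0, by (d) with $\psi=3\varphi$.

The leader of the box of τ has $t_1\ge0$ and $|t_0|\le b$, so we are done if it is kept. If it is not kept, then J leaders with $t_1\ge0$ are kept. At most $24\varphi\rho/b+2<J$ boxes meet the range $|t_0|<12\varphi\rho$. Hence one of these leaders lies outside that range and serves all four centers. ◀

For points there is only one end, so strip ends alone suffice for two centers.

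▶ **Corollary 4.4.** *Every finite set of points in the plane contains an ε-coreset for the 2-center objective of cardinality $O(\varepsilon^{-3/2})$. For every fixed $\eta>0$, some sets require cardinality $\Omega(\varepsilon^{-3/2+\eta})$.*

**Proof.** For the lower bound, apply Corollary 3.2 with $h=\Theta(\varepsilon)$ chosen so that the margin exceeds ε. The two centers that single out p have cost 1 on P, and cost less than $1-\varepsilon$ on $P\setminus\{p\}$. So no point can be omitted. ◀

## 5 Lower Bounds for the (k, 2)-center Objective

We call a set T of segments *(k, g)-rigid* if every $\tau\in T$ has a center-set $C_\tau$ with $d_F(\tau,C_\tau)=1$ and $d_F(\sigma,C_\tau)\le1-g$ for all other $\sigma\in T$.

▶ **Lemma 5.1.** *Let T be (k, g)-rigid with $g\ge5\varepsilon$. Then no proper subset of T is an ε-coreset for T. Moreover, there is a $T'\subseteq T$ for which every ε-coreset, even one made of arbitrary polygonal curves, has $\Omega(|T|/\log\frac1\varepsilon)$ vertices in total.*

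**Proof.** A subset that omits τ fails on $C_\tau$.

For the second claim, suppose that every nonempty subset of T has a coreset with at most M vertices. Fix one $\tau_0\in T$. All curves in these coresets are within distance 2 of $C_{\tau_0}$, so their vertices lie in a fixed union of $O(1)$ balls whenever the centers have bounded length. If a center is longer, its neighborhood may be large, so we count in a way that does not depend on length.

A center-set $C_\tau$ *accepts* a curve if their distance is at most $1-2\varepsilon$. Let S be a coreset for $T'$. If $\tau\in T'$, then $\mathrm{cost}(S,C_\tau)\ge1-\varepsilon$. If $\tau\notin T'$, then $\mathrm{cost}(S,C_\tau)\le(1+\varepsilon)(1-g)\le1-2\varepsilon$. So $T'$ is determined by which center-sets accept all curves of S.

A curve with vertices $v_1,\dots,v_m$ is within a given distance of a fixed segment exactly if three conditions hold. The ends must be that close. The ball of that radius around each $v_i$ must meet the segment in a nonempty interval. For $i<j$, the interval of $v_i$ must not begin after that of $v_j$ ends. These conditions are decided by the signs of $O(m^2)$ polynomials of constant degree in the $dm$ coordinates.

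By Warren's bound [16], in the form that allows zero signs, $\nu\geq 2$ polynomials of constant degree in μ variables have $\nu^{O(\mu)}$ sign patterns. There are at most $2^M$ ways to distribute at most M vertices among curves. We may assume $M\le|T|$, and obtain $2^{|T|}-1\le|T|^{O(M)}$.

Finally, the segments of T are pairwise at least g apart and lie in k unit balls of the Fréchet distance. Hence $|T|=O(\varepsilon^{-2d})$, and the claim follows. ◀

We build rigid sets from point sets P and Q of diameter at most $\frac12$. For $\tau=(p,q)\in P\times Q$, a unit vector u used for p yields the center $(p-u,q)$. A unit vector u used for q yields the center $(p,q-u)$. All these centers have distance exactly 1 from τ. For any other segment in $P\times Q$, the unshifted end of a center contributes at most $\frac12$ to the distance. For $g\le\frac12$ this gives two constructions.

**Products.** Suppose $k_0$ balls single out each point from P, and $k_1$ balls single out each point from Q, with margin g. Then $P\times Q$ is $(k_0+k_1,g)$-rigid, since distinct segments differ in at least one end.

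**Opposed layers.** Call a disjoint union $P=P_1\cup\dots\cup P_N$ *j-layered* if, for every i, j balls single out each $p\in P_i$ from $P_1\cup\dots\cup P_i$ with margin g. If P is $k_0$-layered and Q is $k_1$-layered, then
$$T=\bigcup_{i=1}^NP_i\times Q_{N+1-i}$$
is $(k_0+k_1,g)$-rigid. Indeed, let τ have index i. A segment of smaller index is covered at end 0, and a segment of larger index is covered at end 1. Any other segment of index i is covered at an end where it differs from τ.

Besides Corollary 3.2, we need three simple point sets.

▶ **Lemma 5.2.** *For small $h>0$ and $N=\lfloor1/(8h)\rfloor$, the following sets of diameter at most $\frac12$ exist, all with margin $\Omega(h)$:*

*(A) a 1-layered set in $\mathbb R^d$ with N layers of $\Omega(h^{-(d-1)/2})$ points each;*

*(B) a 2-layered set in $\mathbb R^2$ with N layers of N points each;*

*(C) a set of $\Omega(h^{-d})$ points in $\mathbb R^d$ from which $d+1$ balls single out each point.*

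**Proof.** (A) Take $\Omega(h^{-(d-1)/2})$ unit vectors with pairwise distances at least $\sqrt h$. Layer i consists of these vectors scaled by $\rho_i=\frac18+ih$. For $p=\rho_iv$ we use $u=v$. For $p'=\rho_jv'$ we have
$$\|p'-(p-v)\|^2=(1-\rho_i+\rho_j)^2-\rho_j(1-\rho_i)\|v-v'\|^2.$$
This is at most $(1-h)^2$ if $j<i$, and at most $1-\frac3{32}h$ if $j=i$ and $v'\ne v$.

(B) Let $P_i=\{h(j,i-j):1\le j\le N\}$, and use the two coordinate vectors. If $p'\ne p$ lies in the layer of p or an earlier one, then $z=p'-p$ has $z_1+z_2\le0$. Its smaller coordinate is therefore $-\|z\|_\infty$, where $h\le\|z\|_\infty\le\frac14$. For that coordinate, the left side of (1) is at most $-2\|z\|_\infty+2\|z\|_\infty^2\le-h$.

(C) Take the points of $h\mathbb Z^d$ in a cube of diameter $1/(2d)$. Let $u_1,\dots,u_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/d$, so every z has $\langle u_i,z\rangle\le-\|z\|/d$ for some i. The left side of (1) is then at most $-\|z\|/d\le-h/d$. ◀

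▶ **Theorem 5.3.** *The lower bounds of Theorem 1.1 hold. Divided by $\log\frac1\varepsilon$, they also hold for the total number of vertices of coresets made of arbitrary polygonal curves.*

**Proof.** The following sets are $(k,\Omega(h))$-rigid.

| k | d | construction | cardinality |
|---|---|---|---|
| 1 | any | product of one layer of (A) and a single point | $\Omega(h^{-(d-1)/2})$ |
| 2 | any | opposed layers of (A) and (A) | $\Omega(h^{-d})$ |
| 3 | 2 | opposed layers of (A) and (B) | $\Omega(h^{-5/2})$ |
| 4 | 2 | opposed layers of (B) and (B) | $\Omega(h^{-3})$ |
| 5 | 2 | product of (C) and the set of Corollary 3.2 | $\Omega(h^{-7/2+\eta})$ |
| $\ge2d+2$ | any | product of (C) and (C) | $\Omega(h^{-2d})$ |

We choose $h=\Theta(\varepsilon)$ so that the margin is at least $5\varepsilon$, and apply Lemma 5.1. ◀

Theorems 4.2, 4.3 and 5.3, together with the bound $O(\varepsilon^{-2d})$ of [5], prove Theorem 1.1.
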